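# Density-Aware Distance Queries: Learning a Metric and Its k-Centers from Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ points in an unknown metric space. Each point ranks the others by distance at no cost, while every exact distance costs one query. For $k$-center, the known algorithms achieve distortion 2 with order $k^2$ queries, or distortion 4 with $2k$ queries. Burkhardt et al. (2024) asked whether subquadratically many queries can give distortion below 4. We show that they can, and that the query complexity has a sharp threshold at distortion 2. It is $\Theta(k)$ for every fixed distortion above 2, and $\Theta(n)$ for every fixed distortion strictly between 1 and 2. Distortion exactly 2 takes $O(k\log^2 k)$ queries in expectation. We also prove that $\Theta(n\varepsilon^{-1}\log\varepsilon^{-1})$ queries are necessary and sufficient to recover all distances within a factor $1+\varepsilon$. Our algorithms combine farthest point sampling with neighbor counts that are updated after every query.

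## 1 Introduction

Comparing distances is often much cheaper than measuring them. A person can say which of two colleagues holds opinions closer to her own, but may find it hard to say by how much. An algorithm that sees only such rankings can make poor decisions. The worst ratio between its cost and the optimal cost is called its distortion. For $k$-center with $k\ge3$, rankings alone give no finite distortion, so some distances must be measured. We ask how many.

Burkhardt et al. (2024) gave two algorithms for $k$-center. Farthest Point Sampling (FPS) has distortion 2 and uses $(k^2-k)/2$ queries. An approximate version has distortion 4 and uses $2k$ queries. At the end of their Section 3.2 they leave open whether any distortion below 4 is possible with subquadratically many queries. The same obstacle reappears in the work of Gadekar et al. (2025) on fair committees.

A broader question is how many queries make rankings nearly as useful as the full distance matrix. The best reduction we know is that of Pulyassary and Swamy (2025). For fixed accuracy it uses $O(n\log^2n)$ queries, and it resolves only distances above a cutoff derived from an estimate of the optimum.

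A related method is Density-Aware Farthest Point Sampling (DA-FPS), which Climaco and Garcke (2025) designed for selecting training sets. DA-FPS weights each point by a count of its neighbors and recomputes the counts after every selection. Its analysis shows that the pigeonhole argument for FPS tolerates scores that decrease during the run. Both features have analogues in our setting. Decreasing scores let us run FPS on outdated upper bounds, which need no new queries. Neighbor counts can be read from the rankings, and they show where a query will be most informative. We count the neighbors whose distances are still undecided and query where this count is largest.

We obtain distortion $2+\varepsilon$ for $k$-center with $O(k\log\varepsilon^{-1})$ queries, and distortion 2 with nearly linearly many queries. Any fixed distortion below 2 requires $\Omega(n)$ queries. With a linear number of queries, we recover the whole metric to any fixed relative accuracy, and we determine the optimal dependence on that accuracy. All results are theoretical.

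Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the main bounds. Section 5 describes the algorithms, Section 6 works through an example, and Section 7 analyzes the subroutines. Section 8 concludes and is followed by a table of notation. The appendices contain the proofs.

## 2 Related work

Procaccia and Rosenschein (2006) introduced distortion, and Anshelevich et al. (2018) developed its metric version. Algorithms that use rankings alone have been studied for matching and clustering (Anshelevich and Sekar, 2016), committees (Caragiannis et al., 2022) and spanning trees (Ghassemi et al., 2026). Distance queries for clustering and committees are studied by Burkhardt et al. (2024), Pulyassary and Swamy (2025) and, on the real line, Fotakis et al. (2024). Burkhardt et al. prove that bounded distortion needs $\Omega(k)$ queries for $k$-center and $\Omega(n)$ queries for facility location. For $k$-center with group quotas, Gadekar et al. (2025) obtain distortion 3 with $O(k^2)$ queries and distortion 5 with $O(k\log^2k)$ queries.

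We borrow several classical ideas. The factor 2 for FPS is due to Gonzalez (1985), and greedy selection at a guessed radius to Hochbaum and Shmoys (1985). Searching for a radius with a decision procedure follows Megiddo (1983). Charging each point to only a few scales is familiar from net-trees (Har-Peled and Mendel, 2006).

Our threshold search extends searching in sorted matrices (Frederickson and Johnson, 1984; Linial and Saks, 1985) to symmetric matrices in which each row has its own order. Its analysis finds an entry with many others both below and above it. Karlin et al. (2018) used this principle for intersecting chains to count stable matchings; see also Palmer and Pálvölgyi (2021).

## 3 Problem definition

This section describes the model, which is that of Burkhardt et al. (2024). Let $(X,d)$ be a metric space with $n$ points. Each $x\in X$ supplies a *ranking*, a linear order of $X$ along which $d(x,\cdot)$ is nondecreasing. Ties may be broken arbitrarily. An algorithm knows all rankings and may adaptively *query* the value $d(x,y)$ of any pair.

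For a nonempty set $L\subseteq X$, write $d(x,L)=\min_{c\in L}d(x,c)$. The *fill distance* of $L$ and the optimal $k$-center cost are
$$h(L)=\max_{x\in X}d(x,L),\qquad \mathrm{OPT}=\min_{|L|\le k}h(L),$$
where $1\le k<n$. An algorithm has *distortion* at most $D$ if, on every instance, it returns a set $L$ with $|L|\le k$ and $\mathbb E\,h(L)\le D\cdot\mathrm{OPT}$. Among any $k+1$ points, two share a nearest optimal center. Hence
$$k+1\text{ points at pairwise distances at least }R\quad\Longrightarrow\quad \mathrm{OPT}\ge R/2. \tag{1}$$

An *$\varepsilon$-recovery* of $d$ is a metric $\hat d$ with $d\le\hat d\le(1+\varepsilon)d$ on all pairs. Polynomial time means polynomial in $n$, $1/\varepsilon$ and the bit length of the distances. We write $\log$ for the logarithm to base 2.

## 4 Bounds for the number of queries

Here we state the two main results. The first answers the question of Burkhardt et al.

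**Theorem 4.1.** *Let $1\le k<n$ and $0<\varepsilon\le1$. The following hold for $k$-center.*

*(a) A deterministic algorithm achieves distortion $2+\varepsilon$ with at most $2k(1+\lceil\log(2/\varepsilon)\rceil)$ queries.*

*(b) A randomized algorithm returns a solution of cost at most $2\,\mathrm{OPT}$ on every run, using $O(k\log^2(2k))$ queries in expectation. A deterministic algorithm does so with $O(k^{3/2}\sqrt{\log(2k)})$ queries.*

*(c) A deterministic algorithm achieves distortion $1+\varepsilon$ with at most $2k+8n\lceil\log(3/\varepsilon)\rceil$ queries.*

*(d) A randomized algorithm with distortion at most $D<\infty$ makes at least $k/8-1/2$ expected queries on some instance. If $D<2$, it makes at least $(2-D)(n-k)/4-1/2$ expected queries on some instance.*

The proof is in Appendix D. Part (a) gives, for instance, distortion 3 with $4k$ queries. Together, the four parts give the following complexity for each fixed distortion $D>1$.

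| Distortion | Number of queries |
|---|---|
| $1<D<2$ | $\Theta(n)$ |
| $D=2$ | $\Omega(k)$ and $O(k\log^2 k)$ |
| $D>2$ | $\Theta(k)$ |

The algorithms in (a) and (b) take polynomial time, in expectation for the randomized one. The algorithm in (c) uses exhaustive search. Beating the factor 2 is NP-hard even when all distances are known (see Hochbaum and Shmoys, 1985).

The second result does not depend on an objective.

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$.*

*(a) A deterministic polynomial-time algorithm computes an $\varepsilon$-recovery with $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ queries.*

*(b) Suppose $\varepsilon\le1/8$ and $n\ge\varepsilon^{-2}$. An algorithm that computes an $\varepsilon$-recovery with probability at least $2/3$ on every instance makes $\Omega(n\varepsilon^{-1}\log\varepsilon^{-1})$ expected queries on some instance.*

The proof is in Appendix E. The constants are absolute. In particular, they depend neither on a dimension nor on the ratio of the largest to the smallest distance.

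Part (a) applies to any minimization problem whose feasible solutions do not depend on $d$, whose cost is nondecreasing in the distances, and which satisfies $\mathrm{cost}_{\lambda d}\le\lambda\,\mathrm{cost}_d$ for $\lambda\ge1$. For such a problem,
$$\mathrm{cost}_d\le\mathrm{cost}_{\hat d}\le(1+\varepsilon)\,\mathrm{cost}_d .$$
An $\alpha$-approximate solution for $\hat d$ therefore has distortion at most $\alpha(1+\varepsilon)$. Examples are $k$-clustering under any monotone norm, facility location, minimum-cost perfect matching, spanning trees and traveling salesman tours. For fixed $\varepsilon$, a single set of $O(n)$ queries serves all of them.

## 5 Density-aware querying

We now present the algorithms. We first find the scales of the metric, then decide which pairs lie within a given radius, and then combine these two steps. The last subsection treats $k$-center.

### 5.1 Farthest point sampling with outdated scores

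Exact FPS is expensive because a new center can change the farthest point of every cluster. Algorithm 1 keeps an upper bound $U(c)$ for each selected point $c$ and refreshes only one old bound per iteration. Each unselected point $z$ is assigned to a selected point $\pi(z)$, which need not be its nearest one.

> **Algorithm 1: Lazy FPS**
>
> 1. Choose any $x_1$. Set $L=\{x_1\}$, $a(x_1)=U(x_1)=\infty$, and $\pi(z)=x_1$ for all $z\notin L$.
> 2. While $L\ne X$:
>    - Among the $c\in L$ with $\pi^{-1}(c)\ne\emptyset$, choose one with the largest $U(c)$.
>    - Let $f$ be the point of $\pi^{-1}(c)$ that $c$ ranks last. Query $a(f)=d(c,f)$.
>    - Add $f$ to $L$, call $c$ its parent, and set $U(c)=U(f)=a(f)$.
>    - For each $z\notin L$, set $\pi(z)=f$ if $f$ ranks $z$ before $c$ and $z$ ranks $f$ before $\pi(z)$.

The complete run makes $n-1$ queries. It defines the nets
$$N_R=\{x\in X:a(x)>R\},\qquad R>0.$$

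### 5.2 Density-aware threshold search

Fix a set $Y\subseteq X$ of $m$ points and a radius $R$. Call a pair *near* if its distance is at most $R$, and *far* otherwise. We keep a graph $G$ on $Y$ whose edges are the undecided pairs. The *list* of $x$ consists of its neighbors in $G$, ordered by its ranking.

Let $G$ have $e$ edges and put $w=\lfloor e/(4m)\rfloor$. An edge is *interior* if each endpoint has at least $w$ entries before it and at least $w$ after it in the list of the other endpoint. The weight of a point is
$$\omega_G(x)=\text{the number of interior edges at }x. \tag{2}$$
Like the weights of DA-FPS, it is a neighbor count that is recomputed after every choice.

> **Algorithm 2: Density-aware threshold search**
>
> 1. Let $G$ be the complete graph on $Y$.
> 2. While $G$ has an edge:
>    - Choose $x$ maximizing $\omega_G(x)$.
>    - Among the neighbors joined to $x$ by interior edges, let $y$ be a median in the list of $x$. Query $d(x,y)$.
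>    - If $d(x,y)\le R$, declare $\{z,z'\}$ near for every $z$ at or before $y$ in the list of $x$ and every $z'$ at or before $x$ in the list of $z$.
>    - Otherwise do the same with "far" in place of "near" and "after" in place of "before".
>    - Delete all declared pairs from $G$.

### 5.3 Recovering the metric

Run Algorithm 1 and put $\delta=\varepsilon/12$. For each radius $R=(1+\delta)^j$ with $j\in\mathbb Z$, split the net $N_{\delta R}$ into $N_{2R}$ and
$$Y_R=\{x:\delta R<a(x)\le2R\}.$$
Run Algorithm 2 on $Y_R$ with radius $R$. Also query the distance from each point of $Y_R$ to its first-ranked point of $N_{2R}$. Radii with $Y_R=\emptyset$ need no queries. Appendix E shows that this determines all near pairs in $N_{\delta R}$.

Let $\nu_R(x)$ be the point of $N_{\delta R}$ that $x$ ranks first. For $x\ne y$, define
$$\tilde d(x,y)=(1+4\delta)\min\{R\in(1+\delta)^{\mathbb Z}: d(\nu_R(x),\nu_R(y))\le R\}. \tag{3}$$
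The output $\hat d$ is the shortest-path metric for the edge lengths $\tilde d$.

### 5.4 Selecting centers

For $c\in L$, the *cell* of $c$ consists of the points whose first-ranked member of $L$ is $c$. Its *far point* is the member that $c$ ranks last. One query gives the distance $r(c,L)$ from $c$ to its far point, which is also the distance from that point to $L$. Cells shrink when centers are added, so
$$r(c,L')\le r(c,L)\qquad\text{for }c\in L\subseteq L'. \tag{4}$$

By (1), distortion 2 follows if we find a cover by at most $k$ points and a packing of $k+1$ points at the same radius. Exact FPS builds both from one sequence. We save queries by allowing them to come from different sequences.

**Definition 5.1.** A *task* is a triple $(L,A,t)$ with $\emptyset\ne L\subseteq X$, $A\subseteq L$ and $1\le t\le n-|L|$. We call $A$ its *active set*.

- An *$R$-cover* is a set $C\supseteq L$ with $|C\setminus L|<t$ and $r(c,C)\le R$ for all $c\in A\cup(C\setminus L)$.
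- An *$R$-packing* is a set $P\supseteq L$ with $|P\setminus L|=t$ in which every point of $P\setminus L$ is at distance at least $R$ from all other points of $P$.
- A *solution* is a triple $(R,C,P)$ consisting of a finite $R\ge0$, an $R$-cover and an $R$-packing.

The *initial task* is $(\{x_1\},\{x_1\},k)$. Any solution of it satisfies $|C|\le k$ and $h(C)\le R\le2\,\mathrm{OPT}$.

The procedure $\mathrm{Test}(R)$ starts with $C=L$ and with the centers of $A$ marked open. While some center $c$ is open and $|C\setminus L|<t$, it queries $r(c,C)$. If the answer is at most $R$, it closes $c$. Otherwise it adds the far point of $c$ to $C$ as a new open center.

If $\mathrm{Test}(R)$ makes $t$ insertions, then $C$ is an $R$-packing. Otherwise $C$ is an $R$-cover, by (4). There are at most $t$ insertions and at most $|A|+t-1$ closings, so the procedure makes at most $|A|+2t-1$ queries.

Bisection on $R$ brings the cover and packing radii close together. To make them equal, we use Algorithm 3, which discards active centers. It assumes $A\neq\emptyset$.

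> **Algorithm 3: Pruning a task $(L,A,t)$**
>
> 1. Set $L_0=L$, $\sigma_0=\infty$ and $s=3\lceil\log(2t)\rceil$. Write $A_i=A\cup(L_i\setminus L)$.
> 2. For $i=1,\dots,t$:
>    - Draw $s$ independent uniform centers $c\in A_{i-1}$ and query $r(c,L_{i-1})$. Let $u_i$ be the largest answer.
>    - Obtain $L_i$ by adding the corresponding far point, or any new point if $u_i=0$.
>    - Set $\sigma_i=\min(\sigma_{i-1},u_i)$.
> 3. Keep indices $p<q$ for which a $\sigma_p$-cover and a $\sigma_q$-packing are known. Start with $p=0$ and $q=t$, witnessed by $L_0$ and $L_t$. While $q>p+1$, run $\mathrm{Test}(\sigma_{\lfloor(p+q)/2\rfloor})$ on $(L,A,t)$ and update $p$ or $q$.
> 4. If $\sigma_p=\sigma_q$, return the resulting solution. Otherwise query $r(c,L_p)$ for all $c\in A_p$ and return the task $\big(L_p,\ \{c\in A_p:r(c,L_p)>u_q\},\ t-p\big)$.

Step 3 does not require the outcome of $\mathrm{Test}(R)$ to be monotone in $R$.

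## 6 Simple illustration of the threshold search

A small example shows why one query can decide many pairs. Take points $1,\dots,12$, each of which ranks the others by increasing index, and query $d(4,9)$.

Suppose the pair is near. The ranking of 4 shows that $\{4,j\}$ is near for all $j\le9$. The rankings of those points then show that every pair $i<j$ with $i\le4$ and $j\le9$ is near. If instead the pair is far, so is every pair $i<j$ with $i\ge4$ and $j\ge9$. Either answer decides 26 of the 66 pairs. The ranking of 4 alone would decide only 8 or 4 of them.

The example also shows what remains hard. Give distance 1 to the pairs with $i+j<13$ and distance 2 to those with $i+j>13$. Each of the six pairs with $i+j=13$ can independently have distance 1 or 2 without changing the rankings, so all six must be queried. Our lower bound for recovery repeats this pattern at many distances.

## 7 Analysis of the algorithms

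This section gives the guarantees of the three subroutines and one further application. We begin with the traversal.

**Lemma 7.1.** *Algorithm 1 has the following properties.*

*(i) $d(x,y)\ge\min(a(x),a(y))$ for $x\ne y$.*

*(ii) $h(N_R)\le2R$ for every $R>0$.*

*(iii) After $\min(2k-1,n-1)$ iterations, let $R_0$ be the $(k+1)$-th largest value of $a$ on the current set $L$. Then $N_{R_0}\subseteq L$, $|N_{R_0}|\le k$ and $\mathrm{OPT}\ge R_0/2$.*

The proof is in Appendix A. Parts (ii) and (iii) give another derivation of the distortion 4 of Burkhardt et al., which serves as our initial estimate.

**Theorem 7.2.** *Algorithm 2 classifies all pairs of an $m$-point set correctly with at most $8m$ queries.*

The proof is in Appendix B. Separate binary searches in the $m$ rankings would take order $m\log m$ queries. The weights (2) remove the logarithm because a query in a graph of average degree $\Delta$ decides $\Omega(\Delta^2)$ pairs. The proof uses the symmetry of $d$ but not the triangle inequality.

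**Lemma 7.3.** *Algorithm 3 makes $O((|A|+t)\log(2t))$ queries. It either solves its task or returns a new task, any solution of which yields a solution of the original one without further queries. With probability at least $1/2$, it solves the task or returns an active set of size at most $(|A|+t)/4$.*

The proof is in Appendix C.

Finally, we turn to *fair $k$-center*. The points are partitioned into groups $G_j$ with quotas $\alpha_j\le|G_j|$, where $\sum_j\alpha_j\le k$. A feasible set has $k$ points, at least $\alpha_j$ of them in $G_j$.

**Corollary 7.4.** *For $0<\varepsilon\le1/2$, a deterministic algorithm achieves distortion $3+\varepsilon$ for fair $k$-center with $O(k\log(2k)\log(2k/\varepsilon))$ queries.*

The proof is in Appendix F. For fixed $\varepsilon$, this improves the distortion 5 of Gadekar et al. (2025) with the same order of queries.

## 8 Conclusion

We determined the order of the query complexity of $k$-center for every fixed distortion $D>1$ other than 2, and within a factor $O(\log^2k)$ at $D=2$. We also determined the cost of recovering a metric from its rankings to a given relative accuracy.

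Some questions remain. At distortion exactly 2, we do not know whether the logarithms or the randomization are needed for a nearly linear bound. Theorem 4.2 bounds the average number of queries per point, and a bound on the maximum that is independent of $n$ would be stronger.

The assumption that every point supplies a ranking is essential for the threshold search. Suppose $n$ voters rank $n$ candidates who supply no rankings, and all distances are 1 or 2. Each voter then has an independent cutoff, and each answer carries one bit. Finding all near pairs takes $\Omega(n\log n)$ queries.

## Notation

| Symbol | Description |
|---|---|
| $h(L)$, $\mathrm{OPT}$ | Fill distance of $L$, and its minimum over sets of at most $k$ points |
| $a(x)$, $U(c)$, $\pi(z)$ | Insertion distance, score and assignment in Algorithm 1 |
| $N_R$ | Points with $a(x)>R$ |
| $Y_R$ | Points with $\delta R<a(x)\le2R$ |
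| $\nu_R(x)$ | Point of $N_{\delta R}$ that $x$ ranks first |
| $\omega_G(x)$ | Number of interior undecided pairs containing $x$ |
| $r(c,L)$ | Radius of the cell of $c$ |
| $(L,A,t)$ | Task with centers $L$, active set $A$ and budget $t$ |

## Broader Impact Statement

Fewer numerical queries reduce the burden on people who report preferences. Our guarantees assume truthful answers that agree with a single metric. Algorithm 2 draws many conclusions from each answer, so one wrong answer can affect many pairs.

## A Proof of Lemma 7.1

**Step 1: monotonicity.** A point is reassigned only to a center that it prefers, so $d(z,\pi(z))$ never increases. We also have, for every unselected $z$,
$$d(z,\pi(z))\le U(\pi(z)). \tag{5}$$
Indeed, a point that stays with $c$ is within $a(f)$ of $c$, by the choice of $f$. A point that moves to $f$ is within $a(f)$ of $f$, because $f$ ranks it before $c$. All other assignments and scores are unchanged.

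By (5), $a(f)$ is at most the score that it replaces. Thus scores never increase, and $U(c)\le a(c)$ at all times. Let $M$ be the largest score of a center with assigned points, and let $M=0$ when $L=X$. Only the newest center gains points, so $M$ never increases.

**Step 2: separation.** Let $x$ be selected before $y$. If $x=x_1$, Step 1 gives $a(y)\le d(x,y)$. Otherwise let $c$ be the parent of $x$. If $x$ ranks $y$ after $c$, then $d(x,y)\ge a(x)$. If $x$ ranks $y$ before $c$, then $d(y,\pi(y))\le d(y,x)$ after the iteration that selects $x$, whether or not $y$ moves. Hence $a(y)\le d(x,y)$. This proves (i).

**Step 3: covering.** Consider the first moment at which $M\le R$. By (5), every point is within $R$ of the current set $L$. If $f\in L\setminus N_R$, then $f$ is within $a(f)\le R$ of its parent $c$. When $f$ was selected, we had $a(c)\ge U(c)=M>R$, so $c\in N_R$. This proves (ii).

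**Step 4: early stopping.** At the stated time, $|L|=\min(2k,n)\ge k+1$. Part (i) and (1) give $\mathrm{OPT}\ge R_0/2$. At most $k$ points of $L$ have $a>R_0$, so it remains to show $N_{R_0}\subseteq L$. This is clear if $L=X$.

Otherwise $2k-1$ iterations have been made. The point $x_1$ created one score, and every other selected point $f$ created two scores of value $a(f)$. Hence at most $2k-1$ scores above $R_0$ have been created. If $M>R_0$ still held, each iteration would have overwritten one such score and another would remain, making $2k$ in total. Therefore $M\le R_0$, and every later point has $a\le R_0$. ∎

## B Proof of Theorem 7.2

**Step 1: correctness.** If $d(x,y)\le R$, every declared pair satisfies
$$d(z,z')\le d(z,x)\le d(x,y)\le R.$$
If $d(x,y)>R$, every declared pair satisfies $d(z,z')\ge d(z,x)\ge d(x,y)>R$.

**Step 2: progress.** Each list prevents at most $2w$ edges from being interior. So at most $2wm\le e/2$ edges are not interior. The weights therefore sum to at least $e$, and the chosen point has $\omega_G(x)\ge e/m$.

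Since $y$ is a median, either answer treats at least $e/(2m)$ points $z$ joined to $x$ by interior edges. At each such $z$, at least $w+1>e/(4m)$ edges are declared. An edge is counted at most twice in this way. The new number of edges $e'$ thus satisfies
$$e-e'\ge\max\Big\{1,\frac{e^2}{16m^2}\Big\}.$$

**Step 3: counting.** Whenever $e'>0$,
$$\frac1{e'}-\frac1e\ge\frac{e-e'}{e^2}\ge\frac1{16m^2}.$$
After $4m$ iterations, at most $4m$ edges remain. At most $4m$ further iterations remove them. ∎

## C Proof of Lemma 7.3

The algorithm makes $st$ sampled queries, runs at most $\lceil\log t\rceil$ tests, and makes at most $|A|+t$ final queries. This gives the query bound.

**Step 1: transferring solutions.** Consider tasks $(L,A,t)$ and $(L',A',t')$ with $L\subseteq L'$ and $t'=t-|L'\setminus L|$. Suppose that, for some finite $\ell\ge0$ and some $b\le\infty$, the following hold.

1. An $\ell$-packing $P_0$ and a $b$-cover $C_0$ of the first task are known.
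2. Every point of $L'\setminus L$ is at distance at least $b$ from all other points of $L'$.
3. $r(c,L')\le\ell$ for all $c\in\big(A\cup(L'\setminus L)\big)\setminus A'$.

Let $(R',C',P')$ solve the second task. By condition 2, $P'$ is a $\min(R',b)$-packing of the first task. By condition 3 and (4), $C'$ is a $\max(R',\ell)$-cover of the first task. A solution of the first task is therefore
$$(\ell,C',P_0)\ \text{ if }R'\le\ell,\qquad (b,C_0,P')\ \text{ if }R'\ge b,\qquad (R',C',P')\ \text{ otherwise.}$$

**Step 2: application to Algorithm 3.** The point added in round $i$ is at distance at least $u_i$ from $L_{i-1}$. So every point of $L_i\setminus L$ is at distance at least $\sigma_i$ from the rest of $L_i$. In particular, $L_t$ is a $\sigma_t$-packing, as the algorithm requires.

At the end, $q=p+1$. If $\sigma_q\ne\sigma_p$, then $\sigma_q=u_q$. The returned task then satisfies conditions 1–3 with $\ell=u_q$ and $b=\sigma_p$.

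**Step 3: the active set.** Call round $i$ *bad* if more than a quarter of the centers $c\in A_{i-1}$ have $r(c,L_{i-1})>u_i$. Condition on the earlier rounds and sort $A_{i-1}$ by decreasing radius. A bad round must miss the first $\lfloor|A_{i-1}|/4\rfloor+1$ centers in all $s$ draws. This has probability at most $(3/4)^s\le1/(2t)$.

With probability at least $1/2$, no round is bad. In that case the returned active set has size at most $|A_p|/4\le(|A|+t)/4$, whichever index $q$ is found. ∎

## D Proof of Theorem 4.1

**Part (a).** Obtain $R_0$ from Lemma 7.1(iii), using fewer than $2k$ queries. We maintain numbers $\ell\le b$ such that $\mathrm{OPT}\ge\ell/2$ and a set of at most $k$ points with fill distance at most $b$ is known. Initially $\ell=R_0$ and $b=2R_0$, and the set is $N_{R_0}$.

Run $\mathrm{Test}((\ell+b)/2)$ on the initial task, at a cost of at most $2k$ queries. A cover lets us lower $b$ to the midpoint. A packing lets us raise $\ell$ to the midpoint, by (1). After $\lceil\log(2/\varepsilon)\rceil$ tests,
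$$b\le(1+\varepsilon/2)\ell\le(2+\varepsilon)\mathrm{OPT}.$$

**Part (b), Step 1: simple tasks and splitting.** If $A=\emptyset$, a solution is given by $R=0$, $C=L$ and any $P\supseteq L$ of the right size. If $t=1$ and $A\ne\emptyset$, query all active radii and let $R$ be the largest. Take $C=L$, and obtain $P$ by adding the corresponding far point, or any new point if $R=0$.

If $t=t_1+t_2$ with $t_1,t_2\ge1$, the task can be split. Let $(R_1,C_1,P_1)$ solve $(L,A,t_1)$, and then let $(R_2,C_2,P_2)$ solve $(P_1,A\cup(P_1\setminus L),t_2)$. For the original task, $C_1$ is an $R_1$-cover, $C_2$ is an $R_2$-cover, and $P_2$ is a $\min(R_1,R_2)$-packing. Taking the cover with the smaller radius gives a solution.

**Part (b), Step 2: the randomized algorithm.** Let $\tau$ be a power of two, and consider tasks with $t\le\tau$ and $|A|\le3\tau$. Simple tasks cost $O(\tau)$ queries.

For any other task, run Algorithm 3 independently on that task until it either solves it or returns a task $(L',A',t')$ with
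$$|A'|\le(|A|+t)/4\le\tau.$$
By Lemma 7.3, this costs $O(\tau\log(2\tau))$ expected queries. If the returned task is simple, solve it directly. Otherwise split it with $t_1=\lceil t'/2\rceil$ and $t_2=\lfloor t'/2\rfloor$. Both subtasks have budget at most $\tau/2$ and at most $3\tau/2$ active centers, so we can solve them recursively with parameter $\tau/2$.

The worst expected number of queries satisfies
$$Q(\tau)\le2Q(\tau/2)+O(\tau\log(2\tau)),\qquad Q(1)\le3.$$
Hence $Q(\tau)=O(\tau\log^2(2\tau))$. Apply this to the initial task with $k\le\tau<2k$. The output is a solution for every outcome of the random draws.

**Part (b), Step 3: the deterministic algorithm.** Put $s=\lceil\sqrt{k\log(2k)}\rceil$. Modify Algorithm 3 so that it makes only $m=\min(s,t)$ rounds, and so that round $i$ queries any $\min(s,|A_{i-1}|)$ distinct centers of $A_{i-1}$. If $m<t$, then also run $\mathrm{Test}(\sigma_m)$. We track the quantity $\Phi=|A|+2t$ in two cases.

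Suppose this test returns a cover. Pass to the task $(L_m,A_m,t-m)$. Step 1 of Appendix C applies with $\ell=0$ and $b=\sigma_m$, and $\Phi$ decreases by $m=s$.

Otherwise a $\sigma_m$-packing is known, either from the test or because $m=t$. Perform steps 3 and 4 of Algorithm 3, starting with $q=m$. If a task is returned, Steps 1 and 2 of Appendix C apply to it. Its active set contains none of the centers queried in round $q$. So either that set is empty or $\Phi$ decreases by at least $s$.

Repeat until the current task is solved or has an empty active set. Initially $\Phi=2k+1$, so there are $O(1+k/s)$ repetitions. Each costs $s^2+O(k\log(2k))=O(k\log(2k))$ queries. The total is $O(k^{3/2}\sqrt{\log(2k)})$.

**Part (c).** Maintain $\ell\le\mathrm{OPT}$ and a solution of cost at most $b$, starting from $\ell=R_0/2$ and $b=2R_0$. Run Algorithm 2 on $X$ with $R=(\ell+b)/2$, using at most $8n$ queries. Exhaustive search over the resulting near pairs either finds a solution of cost at most $R$ or proves $\mathrm{OPT}>R$. Update $b$ or $\ell$ accordingly. After $\lceil\log(3/\varepsilon)\rceil$ bisections, $b\le(1+\varepsilon)\ell$.

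**Part (d), Step 1: a search bound.** Suppose metrics $d_0,d_1,\dots,d_g$ admit the same rankings. Suppose each pair has $d_i\ne d_0$ for at most one $i\ge1$; we say that a query of this pair *probes* $i$. Suppose also that each output is *successful* for at most one $i\ge1$.

Fix the random bits of an algorithm, and let it probe $j$ distinct indices when run on $d_0$. Its run on $d_i$ is the same until $i$ is probed. For uniform $i\in\{1,\dots,g\}$, it therefore succeeds with probability at most $(j+1)/g$. Its average number of queries is at least
$$\frac{(1+\dots+j)+(g-j)j}{g}\ge\frac j2.$$
Now average over the random bits. Success with probability at least $\beta$ on every $d_i$, $i\ge1$, requires at least $(\beta g-1)/2$ expected queries on one of them.

**Part (d), Step 2: finite distortion.** Put $\eta=1/(2D)$. Partition $X$ into $k+1$ nonempty sites, and form $g=\lfloor(k+1)/2\rfloor\ge k/2$ disjoint pairs of sites. In $d_0$, distances are $\eta$ within a site and 1 between sites. In $d_i$, the distances between the two sites of pair $i$ are lowered to $\eta$. These are ultrametrics. Each point ranks its own site first, then the partner site if there is one, and then the rest.

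For $i\ge1$ we have $\mathrm{OPT}\le\eta$. Every output misses some site, and it costs 1 unless that site belongs to pair $i$. Call an output successful if it costs less than 1. Distortion $D$ forces success with probability at least $1/2$, and Step 1 gives the bound $k/8-1/2$.

**Part (d), Step 3: distortion below 2.** Place $k-1$ outliers at distance 2 from all other points. Partition the remaining points into $g=\lfloor(n-k+1)/2\rfloor\ge(n-k)/2$ classes of size two or three. In $d_0$, distances are 1 between classes and 2 within a class. In $d_i$, the distances within class $i$ are lowered to 1. All nonzero values are 1 or 2, so these are metrics. A point of a class ranks itself first, then the other classes, then its own class, and then the outliers.

For $i\ge1$ we have $\mathrm{OPT}=1$. An output costs 1 only if it consists of all outliers and one point of class $i$. Otherwise it costs 2. Distortion $D$ forces cost 1 with probability at least $2-D$, and Step 1 gives the second bound. ∎

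## E Proof of Theorem 4.2

**Part (a), Step 1: near pairs of the net.** Fix a radius $R$. By Lemma 7.1(i), distinct points of $N_{2R}$ are more than $2R$ apart, so no two of them are near. For the same reason, a point of $Y_R$ has at most one point of $N_{2R}$ within distance $R$. If there is one, it is the first-ranked one, whose distance was queried. Algorithm 2 decides the pairs inside $Y_R$. Thus at most $9|Y_R|$ queries determine all near pairs of $N_{\delta R}$.

**Part (a), Step 2: accuracy.** Lemma 7.1(ii) gives $d(x,\nu_R(x))\le2\delta R$. Hence
$$\big|d(\nu_R(x),\nu_R(y))-d(x,y)\big|\le4\delta R.$$
Every radius in the set in (3) therefore satisfies $d(x,y)\le(1+4\delta)R$. Conversely, every power $R$ of $1+\delta$ with $R\ge d(x,y)/(1-4\delta)$ belongs to that set. So the minimum exists, and
$$d(x,y)\le\tilde d(x,y)\le\frac{(1+4\delta)(1+\delta)}{1-4\delta}\,d(x,y)\le(1+12\delta)\,d(x,y).$$
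The last inequality holds because $\delta\le1/24$. Since $d$ satisfies the triangle inequality, $d\le\hat d\le\tilde d\le(1+\varepsilon)d$.

**Part (a), Step 3: cost.** A point $x$ belongs to $Y_R$ only if $a(x)/2\le R<a(x)/\delta$. This holds for at most $1+\log(2/\delta)/\log(1+\delta)$ radii, and for none if $x=x_1$. The total number of queries is at most
$$n-1+9n\Big(1+\frac{\log(2/\delta)}{\log(1+\delta)}\Big)=O(n\varepsilon^{-1}\log\varepsilon^{-1}).$$

If $Y_R$ is empty at two consecutive radii, then their nets coincide. At both radii, the condition in (3) then reads $\nu_R(x)=\nu_R(y)$. So the minimum in (3) is attained at a radius with nonempty $Y_R$, or at the radius just after such a radius. There are polynomially many of these, which gives the running time.

**Part (b), Step 1: the metrics.** Put $T=\lfloor1/(4\varepsilon)\rfloor$, $N=2T$ and $K=\lfloor n/N\rfloor$. Since $n\ge16T^2$, we have $K\ge8T$ and $KN\ge n/2$.

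Take $KN$ points $(i,u)$, with group index $0\le i<K$ and position $1\le u\le N$. Distinct points of one group are at distance 1. For $t\ge1$, set
$$d\big((i,u),(i+t,v)\big)=t+1+\varphi,$$
where $\varphi\in[0,1]$ is defined as follows. If $t>T$, then $\varphi=0$. If $t\le T$, put $J_t=\lfloor1/(4\varepsilon t)\rfloor\in[1,T]$ and $m=u+v-N-1$, and let
$$\varphi=\begin{cases}0,&m\le0,\\ (m-1+\xi)/J_t,&1\le m\le J_t,\\ 1,&m>J_t.\end{cases}$$
In the middle case, if $\lfloor i/t\rfloor$ is even, then $\xi$ is an independent fair bit for this pair of points, and we call the pair *free*. If $\lfloor i/t\rfloor$ is odd, then $\xi=0$. The remaining $n-KN$ points are at distance $K+2$ from all others.

We check the triangle inequality. A two-step path between groups $i$ and $j$ through a third group has length at least $|i-j|+2$. The same holds if one of the two steps stays inside a group. The direct distance is at most $|i-j|+2$. Distances inside a group are the smallest in the space, and distances to the remaining points are the largest and are all equal. So every outcome of the bits gives a metric.

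**Part (b), Step 2: the rankings.** The point $(i,u)$ ranks its own group first. It then ranks the points $(j,v)$ by increasing $|i-j|$, and for equal $|i-j|$ by increasing $v$. The remaining points come last.

This leaves a tie between $(i-t,v)$ and $(i+t,v)$ when both exist. Exactly one of $\lfloor(i-t)/t\rfloor$ and $\lfloor i/t\rfloor$ is odd, and the point belonging to the odd one is ranked first.

For fixed $t$, every possible value of $\varphi$ at $m$ is at most every possible value at $m+1$. Also $\varphi\in[0,1]$. Hence these rankings are valid for every outcome of the bits.

**Part (b), Step 3: counting.** Fix $t\le T$. At least $(K-t)/2\ge K/4$ indices $0\le i<K-t$ have $\lfloor i/t\rfloor$ even. For each of them and each $1\le m\le J_t$, there are $N-m\ge N/2$ free pairs. Since $J_t\ge1/(8\varepsilon t)$, the number $F$ of free pairs satisfies
$$F\ge\frac{KN}{8}\sum_{t=1}^T\frac1{8\varepsilon t}\ge\frac{n}{128\,\varepsilon}\ln\frac1{4\varepsilon}.$$

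The two possible distances of a free pair are at most $t+2$, and they differ by $1/J_t\ge4\varepsilon t>\varepsilon(t+2)$. An $\varepsilon$-recovery therefore determines every bit. A bit affects no ranking and no other distance. So, given any run that leaves a free pair unqueried, the output is correct with probability at most $1/2$.

To succeed with probability $2/3$, the algorithm must query all free pairs with probability at least $1/3$. Its expected number of queries, averaged over the bits, is then at least $F/3=\Omega(n\varepsilon^{-1}\log\varepsilon^{-1})$. Some outcome of the bits attains this bound. ∎

## F Proof of Corollary 7.4

Here $\mathrm{OPT}$ denotes the fair optimum. We use the result of Gadekar et al. (2025, Section 4) that a deterministic algorithm finds a feasible set $S$ with $h(S)\le5\,\mathrm{OPT}$ using $O(k\log^2(2k))$ queries. Another $k$ queries give $h(S)$.

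We maintain $\ell\le\mathrm{OPT}$ and a feasible set of cost at most $3b$, starting from $\ell=h(S)/5$ and $b=h(S)/3$. Put $\rho=(\ell+b)/2$ and run $\mathrm{Test}(2\rho)$ on the initial task. The resulting set $C$ has pairwise distances strictly greater than $2\rho$. If $|C|=k+1$, then $\mathrm{OPT}>\rho$. Otherwise $h(C)\le2\rho$, and the closed balls of radius $\rho$ around the points of $C$ are disjoint.

In the second case, create $\alpha_j$ slots for each group $G_j$ and $k-\sum_j\alpha_j$ unrestricted slots. Join $c\in C$ to all unrestricted slots, and to the slots of each group that meets its ball. At most $k$ groups have slots. A binary search over their first-ranked members finds the edges at $c$ with $O(\log(2k))$ queries.

If $\mathrm{OPT}\le\rho$, the balls contain distinct optimal centers, so some matching covers $C$. Conversely, given such a matching, choose from each ball a point that fits its slot. Complete the quotas and then pad the set to $k$ points. This is possible because the unmatched slots of each group cover its shortfall. The result is feasible and costs at most $3\rho$.

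Thus $O(k\log(2k))$ queries let us replace either $\ell$ or $b$ by $\rho$. After $O(\log\varepsilon^{-1})$ bisections, $3b\le(3+\varepsilon)\ell$. ∎
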